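# A Short Convergence Proof for the Inexact Hummel-Seebeck Type Method for Variational Inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short proof of the local convergence theorem of Burnet, Jean-Alexis and Piétrus for the inexact Hummel-Seebeck type method applied to $0\in\Phi(z)+F(z)$. The solution $\bar z$ is assumed semistable, $\Phi$ is twice Fréchet differentiable near $\bar z$, the subproblems have solutions tending to $\bar z$ with the current point, and the perturbations are of order higher than two. Then sequences with short steps exist from every starting point near $\bar z$, and all of them converge superquadratically. They converge cubically if $\Phi''$ is calm at $\bar z$ and the perturbations are of order three. All these conclusions come from one estimate for a single step. The continuity of $\Phi''$ at $\bar z$, assumed in the original theorem, is not needed for the superquadratic rate.

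**Keywords:** Variational inclusion, semistable solution, trapezoidal rule, superquadratic convergence, cubic convergence.

## 1 Introduction

This paper concerns the local convergence of an iterative method for the variational inclusion

$$0\in\Phi(z)+F(z), \tag{1}$$

with $\Phi:\mathbb R^n\to\mathbb R^n$ a function and $F:\mathbb R^n\rightrightarrows\mathbb R^n$ a set-valued map. Nonlinear equations, complementarity problems and Karush-Kuhn-Tucker systems all have this form. Applications are surveyed in [1].

The usual methods for (1) keep $F$ and replace $\Phi$ by a model built at the current iterate. Dontchev [2] obtained quadratic convergence with the linear model, and Geoffroy, Hilout and Piétrus [3] obtained cubic convergence with the quadratic Taylor model. Jean-Alexis [4] reached the cubic rate without evaluating $\Phi''$, by means of the Hummel-Seebeck (HS) type method

$$0\in\Phi(z_k)+\tfrac12\big(\Phi'(z_k)+\Phi'(z_{k+1})\big)(z_{k+1}-z_k)+F(z_{k+1}). \tag{2}$$

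Cabuzel and Piétrus [5] extended this to multipoint formulas, and Roubal and Valdman [6] recently treated a Halley-type method. These works rely on a pseudo-Lipschitz property or, equivalently, on metric regularity.

Another line of work rests on the notion of semistability, due to Bonnans [7]. Izmailov and Solodov [8] used it for the inexact Josephy-Newton method, and Burnet, Jean-Alexis and Piétrus [9] used it to find the rate of convergent HS sequences. General treatments of Newton-type methods under this and related conditions are given in [10,11,12]. In [13], Burnet, Jean-Alexis and Piétrus studied the inexact Hummel-Seebeck (iHS) type method

$$0\in\Phi(z_k)+\tfrac12\big(\Phi'(z_k)+\Phi'(z_{k+1})\big)(z_{k+1}-z_k)+\Omega(z_k,z_{k+1}-z_k)+F(z_{k+1}), \tag{3}$$

where $\Omega:\mathbb R^n\times\mathbb R^n\rightrightarrows\mathbb R^n$ describes the allowed perturbations. Their main result [13, Theorem 2] gives local existence and superquadratic or cubic convergence near a semistable solution $\bar z$. It assumes smoothness of $\Phi$, solvability of the subproblems and smallness of the perturbations. Its proof has two separate parts. One follows [8] and obtains a linear contraction through a chain of radii. The other obtains each rate, for a sequence already known to converge, by studying reciprocals of error quotients.

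We prove the whole theorem from one estimate. Two choices make this possible.

- We expand $\Phi'$ at $\bar z$, rather than $\Phi$ and $\Phi'$ at $z_k$. The HS model is the trapezoidal rule, so the affine part of the expansion cancels, and the remainder is controlled by the definition of $\Phi''(\bar z)$.
- We measure a step by the larger of the old and new errors, denoted $s$. The new error is $o(s^2)$, so it cannot be the larger one unless both vanish. Hence $s$ is the old error, and the estimate is already the rate of convergence.

The strategy of combining semistability, accuracy of the model and solvability of the subproblems is that of [7,8,10]. Taylor expansion at the solution is also a familiar device, used for example in [6]. Our contribution is the shorter argument, together with the weaker smoothness it requires. Apart from elementary calculus, it uses no earlier result.

Section 2 fixes the definitions, and Section 3 estimates the error of the HS model. Section 4 proves the theorem and ends with the exact method and an example. We write $\|\cdot\|$ for vector and operator norms, and $B_r$ for the closed ball with center $\bar z$ and radius $r$.

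## 2 Definitions and Background

We begin with the rates of convergence.

**Definition 1** *A sequence $z_k\to\bar z$ converges* superquadratically *if $\|z_{k+1}-\bar z\|=o(\|z_k-\bar z\|^2)$, and* cubically *if $\|z_{k+1}-\bar z\|=O(\|z_k-\bar z\|^3)$.*

These are the estimates proved in [13]. Definition 1 of that paper also asks the cubic error quotient to have a positive limit, but this cannot be part of the theorem. Indeed, $\Phi(z)=z$, $F\equiv\{0\}$ and $\Omega(z,\zeta)=\{-z^4\}$ satisfy all its hypotheses on $\mathbb R$ and give $z_{k+1}=z_k^4$.

**Definition 2** *A solution $\bar z$ of (1) is* semistable *if there are $c_1,c_2>0$ such that*

$$y\in B_{c_1}\ \text{ and }\ r\in\Phi(y)+F(y)\quad\Longrightarrow\quad\|y-\bar z\|\le c_2\|r\|.$$

**Definition 3** *The map $\Phi''$ is* calm *at $\bar z$ if there is $L\geq 0$ such that $\|\Phi''(x)-\Phi''(\bar z)\|\le L\|x-\bar z\|$ for all $x$ near $\bar z$.*

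For the cubic rate, [13] assumes $\Phi''$ locally Lipschitz-continuous at $\bar z$. This implies calmness, whether it is read as a condition at the point or on a neighborhood.

For two points $z,y$ near $\bar z$, we set

$$s=\max\{\|z-\bar z\|,\|y-\bar z\|\}.$$

The segment $[z,y]$ lies in $B_s$, and $\|y-z\|\le2s$. For quantities depending on $z$ and $y$, the symbols $o$ and $O$ are uniform as $s\to0$. Thus $a=o(b)$ means that for each $\eta>0$ there is $\rho>0$ such that $a\le\eta b$ whenever $s\le\rho$. Likewise, $a=O(b)$ means that this holds for some $\eta$ and some $\rho$.

## 3 Error Analysis for the HS Model

The error made by the model in (2), between a current point $z$ and a new point $y$, is

$$D(z,y)=\Phi(y)-\Phi(z)-\tfrac12\big(\Phi'(z)+\Phi'(y)\big)(y-z).$$

**Proposition 1** *If $\Phi$ is twice Fréchet differentiable near $\bar z$, then $\|D(z,y)\|=o(s^2)$. If moreover $\Phi''$ is calm at $\bar z$, then $\|D(z,y)\|=O(s^3)$.*

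**Proof:** Put $E(x)=\Phi'(x)-\Phi'(\bar z)-\Phi''(\bar z)(x-\bar z)$. We have $\Phi(y)-\Phi(z)=\int_0^1\Phi'(z+t(y-z))(y-z)\,dt$. The map $\Phi'-E$ is affine, so its mean over $[z,y]$ equals the average of its values at $z$ and $y$. Therefore

$$D(z,y)=\Big(\int_0^1E\big(z+t(y-z)\big)\,dt-\tfrac12\big(E(z)+E(y)\big)\Big)(y-z),$$

which gives

$$\|D(z,y)\|\le4s\sup_{B_s}\|E\|. \tag{4}$$

The supremum is $o(s)$ by the definition of $\Phi''(\bar z)$. In the calm case it is at most $Ls^2$ for small $s$, by the mean value inequality, since $E(\bar z)=0$ and $E'=\Phi''-\Phi''(\bar z)$. $\square$

## 4 Convergence Analysis for the iHS Method

We call $(z,y,\omega)$ a *step* from $z$ to $y$ if, with $\zeta=y-z$,

$$\omega\in\Omega(z,\zeta)\quad\text{and}\quad0\in\Phi(z)+\tfrac12\big(\Phi'(z)+\Phi'(y)\big)\zeta+\omega+F(y). \tag{5}$$

Thus (3) says that there is a step from $z_k$ to $z_{k+1}$. Note that $s\to0$ is equivalent to $(z,\zeta)\to(\bar z,0)$.

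The following is [13, Theorem 2], without the continuity of $\Phi''$ at $\bar z$ and with calmness as the Lipschitz condition. We keep the original labels of the assumptions. The limit in (H2) is taken over full neighborhoods of $\bar z$, as it is used in [13].

**Theorem 1** *Suppose that $\Phi$ is twice Fréchet differentiable near a semistable solution $\bar z$ of (1), and that the following conditions hold.*

*(H2) From every $z$ near $\bar z$ there is a step to a point $z+\zeta(z)$, where $\zeta(z)\to0$ as $z\to\bar z$.*

*(H3) Uniformly over all steps, $\|\omega\|=o\big(\|\zeta\|^2+\|\zeta\|\,\|z-\bar z\|+\|z-\bar z\|^2\big)$.*

*Then there are $\delta,\varepsilon>0$ such that, for every $z_0\in B_\varepsilon$:*

*(i) some sequence $(z_k)$ starting at $z_0$ satisfies (3) and $\|z_{k+1}-z_k\|\le\delta$ for all $k$;*

*(ii) every such sequence converges to $\bar z$ superquadratically;*

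*(iii) every such sequence converges cubically if, in addition, $\Phi''$ is calm at $\bar z$ and, uniformly over all steps,*

$$\|\omega\|=O\big(\|\zeta\|^3+\|\zeta\|^2\|z-\bar z\|+\|\zeta\|\,\|z-\bar z\|^2+\|z-\bar z\|^3\big). \tag{6}$$

**Proof:** For any step, (5) can be written $D(z,y)-\omega\in\Phi(y)+F(y)$. Since $\|\zeta\|\le2s$ and $\|z-\bar z\|\le s$, (H3) gives $\|\omega\|=o(s^2)$, and (6) gives $\|\omega\|=O(s^3)$. For $s\le c_1$, semistability and Proposition 1 yield

$$\|y-\bar z\|\le c_2\|D(z,y)-\omega\|=\begin{cases}o(s^2),\\ O(s^3)&\text{under the assumptions of (iii).}\end{cases} \tag{7}$$

Choose $\delta>0$ so that $\|y-\bar z\|\le s/2$ for every step with $s\le2\delta$. For such a step, $\|y-\bar z\|$ can equal the maximum $s$ only if $s=0$. Hence

$$s=\|z-\bar z\|\quad\text{and}\quad\|y-\bar z\|\le\tfrac12\|z-\bar z\|. \tag{8}$$

By (H2), there is $\varepsilon\in\,]0,\delta]$ such that from every $z\in B_\varepsilon$ there is a step with $\|y-z\|\le\delta$. Every step with $z\in B_\varepsilon$ and $\|y-z\|\le\delta$ has $s\le2\delta$. It therefore satisfies (8) and ends in $B_\varepsilon$.

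By induction, (i) holds, and along every sequence as in (i) the error is at least halved at each step. So $z_k\to\bar z$, and (7) with $s=\|z_k-\bar z\|$ and $y=z_{k+1}$ gives (ii) and (iii). $\square$

The result on the exact method, [13, Theorem 1], is a special case. Take $\Omega\equiv\{0\}$, so that (3) becomes (2), (H2) becomes assumption (H1) of [13], and (H3) and (6) hold trivially. Decrease $\varepsilon$ so that $\frac32\varepsilon\le\delta$. By (8), a step from $z\in B_\varepsilon$ of length at most $\delta$ has length at most $\|z-\bar z\|+\|y-\bar z\|\le\frac32\varepsilon$. Thus the bound $\|z_{k+1}-z_k\|\le\frac32\varepsilon$ used in that theorem selects exactly the sequences in (i).

We end with an example showing that the smoothness assumptions have really been weakened. On $\mathbb R$, take $F\equiv\{0\}$, $\Omega\equiv\{0\}$ and

$$\Phi(z)=z+z^m\sin(1/z),\qquad\Phi(0)=0,\qquad m\in\{4,5\}.$$

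This function is twice differentiable, with $\Phi''(0)=0$. The solution $\bar z=0$ is semistable because $|\Phi(z)|\ge|z|/2$ for $|z|\le1/2$.

To check (H2), note that the subproblem at $z$ is $\Phi(y)-D(z,y)=0$. For $z=0$ it has the solution $y=0$. For small $z\ne0$, the left side is continuous in $y$ and, by Proposition 1, equals $\pm|z|+o(z^2)$ at $y=\pm|z|$. So it has a zero with $|y|\le|z|$, and (H2) holds.

- For $m=4$, we have $\Phi''(z)=-\sin(1/z)+O(|z|)$, which is discontinuous at $0$. Theorem 1(ii) applies, whereas [13, Theorem 2] does not.
- For $m=5$, we have $\Phi''(z)=20z^3\sin(1/z)-8z^2\cos(1/z)-z\sin(1/z)$, which is calm at $0$ but is not Lipschitz on any neighborhood of $0$. Theorem 1(iii) gives cubic convergence. The proof of the cubic rate in [13] does not cover this case, since it applies the Lipschitz inequality between two moving points.
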